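# ELIMINATING SUBTRACTION FROM EXACT MARGINALIZATION IN SMOOTHED COMPOSITIONAL MODELS

Claude

*Autonomous unpublished manuscript*

Composition and marginalization cannot subtract, whereas fast algebraic algorithms depend on subtraction. We show that for smoothed models this restriction costs little, whatever the structure of the model. Suppose that a marginal of a Bayesian network is computed from its conditional tables by an arithmetic circuit with $s$ gates, constants in $[-1,1]$, and depth and formal degree at most $d$. Mix each table of the corresponding compositional model with the uniform distribution, giving the latter weight $2^{-b}$. Then the marginal of the resulting model is computed exactly by compositions and marginalizations, using auxiliary variables and constant tables, at cost $s\cdot\mathrm{poly}(m,d,b)$. Here $m$ is the number of input and output entries. A converse also holds. For a fixed model with entries at least $2^{-b}$ and a circuit that accepts evidence on all variables, no smoothing is needed. If the circuit accepts evidence on only some variables, no polynomial simulation with rational tables exists unless the polynomial hierarchy collapses.

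*Keywords:* compositional model, marginalization, Bayesian network, subtraction-free complexity

*AMS Subject Classification:* 68T37, 68Q17, 65C50

## 1. INTRODUCTION

A compositional model represents a multidimensional distribution by a sequence of low-dimensional ones. One computes with it by composition and marginalization, so every intermediate result is again a probability distribution. Bína and Jiroušek [2] gave a procedure that finds marginals in this way, and Malvestuto [15] treated general compositional expressions. Apart from a shortcut for models that decompose, the procedure of [2] works like Shachter's elimination of nodes [16], and the analysis of its complexity was left open. Behind that problem lies a question about the calculus itself: how fast can *any* procedure built from these two operations be?

There is a reason to expect a handicap. The two operations add, multiply and divide, but never subtract. Algorithms that beat elimination, such as those using fast matrix multiplication or Pfaffians, rely on cancellation. When division is not available, forbidding subtraction can be exponentially expensive [10, 19].

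In this paper we show that the division hidden in the operator of composition removes the handicap in two general situations.

- For **every structure and every marginal**, an arithmetic circuit working on arbitrary tables yields a compositional program for the exact marginal of the smoothed model (Theorem 2). The amount of smoothing may be exponentially small.
- For **every fixed positive model**, a circuit that accepts evidence on all variables yields a compositional program for exact posterior marginals, with no smoothing (Theorem 3).

The circuits must have bounded constants, and the programs may use auxiliary variables and constant tables. The cost is *linear* in the number of gates. The remaining factor is polynomial in the size of the tables, in the depth and formal degree of the circuit, and in $\log(1/\varepsilon)$, where $\varepsilon$ is the smoothing weight or the least entry. When these quantities are polynomial, even the base of an exponential running time is preserved. Theorem 4 is a converse. Theorem 5 shows that, for rational programs, evidence on all variables cannot be dispensed with unless the polynomial hierarchy collapses.

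The closest earlier work is that of Fomin, Grigoriev and Koshevoy [6]. They asked when subtraction can be eliminated in the presence of division, and eliminated it for Schur functions and spanning trees. They also showed that this can be exponentially expensive for a polynomial with coefficients of both signs. Hertrich, Kober and Loho [7] extended the result on spanning trees to regular matroids. These algorithms rest on identities special to the polynomial in question. In the tropical setting, small $(\max,+,-)$ circuits for matching problems were recently obtained from a general construction [21], but such circuits do not evaluate sums.

A general result in another direction is due to Hrubeš [8]. If a polynomial $F$ of degree $k$ has a small circuit, then $(1+\sum x_i)^k+\varepsilon F$ has a small monotone circuit for some $\varepsilon>0$. Our main tool, Theorem 1, reverses these proportions: it computes $F+\varepsilon$. It needs a certificate that $F$ is nonnegative at the vertices of the cube, and we show that any circuit for a compositional model supplies one.

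## 2. COMPOSITIONAL PROGRAMS AND CIRCUITS

We consider variables $X_i$, $i\in N$, each with a finite set $\mathbf X_i$ of at least two values. We write $\mathbf X_K$ for the set of configurations of $K\subseteq N$, and $\kappa^{\downarrow L}$ for a marginal. Every uniform distribution is denoted by $\upsilon$, and
$$\kappa^\varepsilon=(1-\varepsilon)\kappa+\varepsilon\upsilon$$
is the *smoothing* of $\kappa$. The symbol $\mathrm{poly}$ stands for a universal polynomial, not always the same one.

**Definition 1.** The *composition* of $\kappa(x_K)$ and $\mu(x_L)$ is $\kappa\triangleright\mu=\kappa\mu/\mu^{\downarrow K\cap L}$, with $0/0=0$. It is defined if $\kappa^{\downarrow K\cap L}$ vanishes wherever $\mu^{\downarrow K\cap L}$ does.

A *structure* is a sequence of sets $K_1,\dots,K_n$ with union $N$, together with the sets of values. Put $S_j=K_j\cap(K_1\cup\dots\cup K_{j-1})$ and $R_j=K_j\setminus S_j$. Tables $\kappa_j(x_{K_j})$, composed from left to right, give the model
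$$\pi=\kappa_1\triangleright\dots\triangleright\kappa_n=\prod_j\theta_j(x_{R_j}\mid x_{S_j}),\qquad \theta_j=\kappa_j/\kappa_j^{\downarrow S_j}.$$
The distributions $\theta_j(\cdot\mid x_{S_j})$ are the *rows* of the corresponding Bayesian network. An undefined row is taken to be uniform. The set $M\subseteq N$ specifies the required marginal, and
$$m=|\mathbf X_M|+\sum_j|\mathbf X_{K_j}|.$$
Note that $n\le m$, $|N|\le m$ and $|\mathbf X_N|\le 2^m$.

**Definition 2.** A *compositional program* is a sequence of distributions. Each is an input table, a constant table, a marginal of an earlier member, or a composition of two earlier members. Auxiliary variables are allowed. The cost of a step is the number of entries of the largest table it involves. The *cost* of the program is the sum over its steps, and its *depth* is the length of the longest chain of dependent steps. The program *computes a number* $u\ge0$ if it contains the binary distribution $\langle u\rangle=\bigl(\frac1{1+u},\frac u{1+u}\bigr)$.

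**Definition 3.** An *$(s,d)$-circuit* is an arithmetic circuit with binary operations $+,-,\times$ and real constants from $[-1,1]$, having at most $s$ gates, depth at most $d$ and formal degree at most $d$. Variables and constants have formal degree 1. Degrees add at a product, and the maximum is taken at a sum or difference.

A *subtraction-free circuit* uses $+,\times,/$ and nonnegative constants, and none of its divisors vanishes on the admissible inputs.

A circuit whose inputs are distributions need only be correct on distributions.

**Lemma 1.** (a) A subtraction-free circuit of size $s$ and depth $d$ in the entries of the input tables can be simulated by a program of cost $O(s)+\mathrm{poly}(m)$ and depth $O(d)+\mathrm{poly}(m)$. The program can also output the distribution on $\mathbf X_M$ proportional to given gates, provided each of them is always positive or always zero, and not all are zero.

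(b) On positive inputs, the entries of a program of cost $s$ and depth $d$ are computed by a subtraction-free circuit of size $O(s)$ and depth $O(d\log s)$.

*Proof.* (a) Let $\alpha(x)=\langle u\rangle$ and $\beta(y)=\langle v\rangle$. We may assume that the two variables are distinct, since a variable is renamed by composing with a copying table and marginalizing. Let $\gamma(x,y,z,w)$ be a constant table in which $(X,Y)$ is uniform and determines $Z$ and $W$. Let $\delta$ be the point mass at $W=1$. Then
$$\bigl(\delta\triangleright(\alpha\triangleright\beta\triangleright\gamma)\bigr)^{\downarrow Z}$$
is the distribution of $Z$ given $W=1$. Three choices of $\gamma$ give the three operations:

| $W=1$ exactly when | $Z$ | result |
|---|---|---|
| $XY=0$ | $\max(X,Y)$ | $\langle u+v\rangle$ |
| $X=Y$ | $X$ | $\langle uv\rangle$ |
| $X\ne Y$ | $X$ | $\langle u/v\rangle$ |

To read an entry $\kappa(a)$, adjoin a fair bit $Z$ and condition on the event that $Z=0$ or $X_K=a$. To output a distribution proportional to positive numbers $u_1,\dots,u_k$, start with the value 1. For $j=2,\dots,k$, overwrite it by $j$ according to an independent bit with odds $u_j/(u_1+\dots+u_{j-1})$.

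(b) By induction, each entry is either zero on all positive inputs or positive on all of them. Omit the former entries and evaluate the latter by their definitions. □

## 3. BASIC PROPERTIES

In the proofs below we build one subtraction-free circuit by adding gates to it. For functions $a,a'$ of its inputs we write
$$a\preceq a'\quad\text{when }a'-a\text{ is the value of a gate.}$$
The functions $a$ and $a'$ may be negative and need not be values of gates. Only the function $a'-a$ matters, so **any valid identity may be used at no cost**.

Such inequalities can be added, chained, multiplied by a gate, or divided by a positive gate, each with $O(1)$ new gates. We write $|a|\preceq A$ for $-A\preceq a\preceq A$. From $|a|\preceq A$ and $|a'|\preceq A'$ we obtain
$$|a\pm a'|\preceq A+A',\qquad |aa'|\preceq AA'. \tag{1}$$
The second rule follows from $2(AA'\pm aa')=(A+a)(A'\pm a')+(A-a)(A'\mp a')$.

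A *coin* is a function $y$ with $0\preceq y\preceq1$, and we write $\bar y=1-y$. A product of coins is a coin and is $\preceq$ each of its factors. For a system of coins $c$ we put
$$\sigma(c)=\sum_j c_j\bar c_j,$$
which measures how far the coins are from being bits. A subtraction-free circuit *in coins* has inputs $y_i,\bar y_i$ and is defined on the whole closed cube.

The first lemma is a variant of the device used in [8].

**Lemma 2.** Let $F$ have an $(s,d)$-circuit and put $H=d\,2^{d^2}$. Let $a,a'$ be two assignments to its leaves, constants included, with $|a_i|\preceq1$, $|a_i'|\preceq1$ and $|a_i-a_i'|\preceq e$. Then $O(s)$ gates in depth $O(d)$ give $|F(a)-F(a')|\preceq He$.

*Proof.* Consider a gate $g$ of depth $j$ and formal degree $k$. Induction with (1) gives $|g(a)|\preceq2^{jk}$, $|g(a')|\preceq2^{jk}$ and $|g(a)-g(a')|\preceq k2^{jk}e$. At a product we use $uv-u'v'=(u-u')v+u'(v-v')$. □

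The next lemma is Heron's iteration for an absolute value, written without subtraction.

**Lemma 3.** For a coin $y$ and $0<\eta\le1/2$, one obtains with $O(\log(1/\eta))$ gates functions $p,q\succeq0$ such that $p+q>0$ and
$$p-q=2y-1,\qquad p+q\preceq1,\qquad \frac{pq}{p+q}\preceq\eta .$$

*Proof.* Start with $p=y$ and $q=\bar y$, so that $h=pq/(p+q)\preceq1$. Repeat the step
$$p'=\frac{p^2}{p+q}=p-h,\qquad q'=\frac{q^2}{p+q}=q-h .$$
It preserves $p-q$ and the relations $0<p+q\preceq1$. The new value of $h$ is $h'=hpq/(p^2+q^2)$, and
$$\tfrac34h-h'=\frac{h\,(9p^4+2p^2q^2+9q^4)}{4(p^2+q^2)(3p^2+4pq+3q^2)} .$$
Hence $h'\preceq\frac34h$. □

No continuous function can turn a real number into bits. We therefore round in several shifted ways at once, a device familiar from approximation theory (see, e.g., [13]). Here we also need a subtraction-free certificate that the roundings do not all fail.

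Define polynomials $Y$ by $Y(\,)=0$ and
$$Y(c_1,\dots,c_\ell)=\tfrac12\bigl(1+(2c_1-1)\,Y(c_2,\dots,c_\ell)\bigr).$$
By (1), they map coins to a coin.

**Lemma 4.** Let $y_1,\dots,y_m$ be coins, let $\ell,k\ge1$ be integers, and put $T=2m\ell+1$. With $\mathrm{poly}(m,\ell,k)$ gates one obtains systems $c^1,\dots,c^T$ of $m\ell$ coins each, and weights $w_r\succeq0$ with sum 1, such that
$$|y_i-Y(c^r_{i1},\dots,c^r_{i\ell})|\preceq2^{1-\ell}\quad\text{for all }i,r,\qquad \sum_r w_r\,\sigma(c^r)\preceq2^{-k}.$$

*Proof.* Put $Q=T2^k+2$, $L=(Q-1)^2/Q\ge T2^k$ and $\eta=Q^{-T}2^{-\ell-1}$. Let $y_{i1}=y_i$. For $j=1,\dots,\ell$, apply Lemma 3 to $y_{ij}$. With the resulting $p,q$ define the coins
$$y_{i,j+1}=p+q,\qquad c^r_{ij}=\frac{Q^rp}{Q^rp+q}\quad(r=0,\dots,T+1).$$

Fix $i,j$ and write $c^r$ for $c_{ij}^r$. For $1\le r\le T$ we have $\bar c^rp\preceq pq/(p+q)\preceq\eta$ and $c^rq=Q^r\bar c^rp\preceq2^{-\ell-1}$. Moreover,
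$$\tfrac12\bigl(1+(2c^r-1)y_{i,j+1}\bigr)-y_{ij}=c^rq-\bar c^rp .$$
So if the digits from $j+1$ onwards reconstruct $y_{i,j+1}$ with error bound $e$, those from $j$ onwards reconstruct $y_{ij}$ with error bound $e/2+2^{-\ell-1}$. Starting from $e=1$ at $j=\ell+1$, we get the first assertion.

Put $\varphi(u)=u/(1+u)$. Direct calculation gives
$$\varphi(Lc^r\bar c^r)=\frac{Q-1}{Q+1}\,(c^{r+1}-c^{r-1}).$$
The sum over $r=1,\dots,T$ telescopes and is therefore $\preceq2$.

We return to the whole systems $c^r$. For gates $u_j$ we have $\varphi(\sum u_j)\preceq\sum\varphi(u_j)$, by comparing denominators term by term. Hence the gates
$$v_r=\frac1{1+L\sigma(c^r)}=1-\varphi(L\sigma(c^r))$$
satisfy $\sum_rv_r\succeq T-2m\ell=1$. Put $w_r=v_r/\sum_{r'}v_{r'}$. Then $w_r\preceq v_r$ and $v_r\sigma(c^r)=(1-v_r)/L\preceq1/L$. The weighted sum is thus $\preceq T/L\le2^{-k}$. □

Once numbers are close to bits, signs can be found by binary arithmetic. A similar use of binary arithmetic inside algebraic proofs appears in [1].

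**Lemma 5.** Let $G$ have an $(s,d)$-circuit whose constants are multiples of $2^{-\ell}$, and let $c$ be a system of $J$ coins. With $s\cdot\mathrm{poly}(d,\ell,J)$ gates in depth $\mathrm{poly}(d,\ell,J)$ one obtains a coin $z$ such that
$$z\bar z\preceq C\sigma(c),\qquad zG(c)\preceq C\sigma(c),\qquad -\bar zG(c)\preceq C\sigma(c),$$
where $C=2^{\mathrm{poly}(d,\ell)}$.

*Proof.* A *numeral* is a sum $\sum_j2^ja_j$ over an interval of integers, with coins as digits. We add numerals by ripple-carry adders and multiply them by array multipliers, discarding no digit. These networks consist of AND gates and full adders. We evaluate each Boolean function in them by its multilinear extension, which maps coins to a coin.

This arithmetic is exact even when the digits are not bits. Indeed, AND becomes the product. The relation $a_1+a_2+a_3=\text{sum}+2\cdot\text{carry}$ holds identically, since both sides are multilinear and agree on $\{0,1\}^3$.

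Represent each gate of the given circuit as a difference of two numerals, using
$$(A-B)(A'-B')=(AA'+BB')-(AB'+BA')$$
at products. A gate of depth $j$ and formal degree $k$ needs at most $(j+1)k$ digits before the binary point and $\ell k$ after it.

Thus $G(c)=A-B$, where both numerals have $I\le(d+1)d$ digits before the point and the same number of digits after it. Add to $A$ the digitwise complement of $B$ and one unit in the last place. This gives
$$G(c)+2^I=2^I\bar z+D,$$
where $\bar z$ is the final carry and $D$ is a numeral with $0\preceq D\preceq2^I$. Consequently
$$\bar zG(c)=\bar zD-2^Iz\bar z,\qquad zG(c)=-z(2^I-D)+2^Iz\bar z .$$

It remains to bound $z\bar z$. Let $t$ be the multilinear extension of a Boolean function of at most three coins $a_i$. Expand $t$ and $\bar t$ as sums over the accepted and the rejected assignments. Then $t\bar t$ is a sum of at most 16 products of coins, each containing some factor $a_i\bar a_i$. So $t\bar t\preceq16\sum_ia_i\bar a_i$.

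A digit at depth $h$ of the Boolean network therefore satisfies $t\bar t\preceq48^h\sigma(c)$. The network has size $s\cdot\mathrm{poly}(d,\ell)$ and depth $\mathrm{poly}(d,\ell)$, and the assertion follows. □

## 4. ELIMINATION OF SUBTRACTION

A subtraction-free circuit for $F+C\sigma$, with $C$ large, shows that $F\ge0$ at the vertices of the cube. It says almost nothing about $F$ elsewhere. The following theorem shows that such a circuit is nevertheless enough.

**Theorem 1.** Let $F$ be a multilinear polynomial in at most $m$ variables with an $(s,d)$-circuit, and let $b\ge1$. Suppose that $F(z)+2^b\sigma(z)$ has a subtraction-free circuit in coins of size $s'$ and depth $d'$. Then $F(y)+2^{-b}$ has a subtraction-free circuit in coins of size $(s+s')\,\mathrm{poly}(m,d,b)$ and depth $d'+\mathrm{poly}(m,d,b)$.

*Proof.* Take $H$ from Lemma 2, and let $\ell$ be the least integer with $(m+1)H2^{1-\ell}\le2^{-b-1}$. Let $\tilde F$ be obtained by rounding the constants of the circuit towards zero to multiples of $2^{-\ell}$. Apply Lemma 4, with $k$ to be chosen at the end.

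Fix one of the systems $c=c^r$ and put $\hat y_i=Y(c_{i1},\dots,c_{i\ell})$. We move from $\hat y$ towards a vertex, one coordinate at a time, in the direction in which $F$ decreases. Given coins $z_1,\dots,z_{i-1}$, put
$$\Delta_i=F(z_{<i},1,\hat y_{>i})-F(z_{<i},0,\hat y_{>i}),$$
and define $\tilde\Delta_i$ in the same way from $\tilde F$.

As a function of $(c,z_{<i})$, the polynomial $\tilde\Delta_i$ has an $(O(s+m\ell),\mathrm{poly}(d,\ell))$-circuit whose constants are multiples of $2^{-\ell}$. Let $z_i$ be the coin that Lemma 5 provides for it. By induction, $\sigma(c,z_{\le i})\preceq(1+C)^i\sigma(c)$. With $C_1=(1+C)^m$ we get $\sigma(z)\preceq C_1\sigma(c)$ and
$$(\hat y_i-z_i)\tilde\Delta_i=\hat y_i\,\bar z_i\tilde\Delta_i-(1-\hat y_i)\,z_i\tilde\Delta_i\succeq-C_1\sigma(c). \tag{2}$$

Lemma 2 gives $|\Delta_i-\tilde\Delta_i|\preceq H2^{1-\ell}$ and $|F(y)-F(\hat y)|\preceq H2^{1-\ell}$. We also have $|\hat y_i-z_i|\preceq1$. By multilinearity,
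$$F(\hat y)=F(z)+\sum_i(\hat y_i-z_i)\Delta_i .$$
One copy of the assumed circuit gives $F(z)\succeq-2^b\sigma(z)$. Combining these relations with (2), we obtain
$$F(y)+2^{-b-1}+C_2\,\sigma(c^r)\succeq0,\qquad C_2=(m+2^b)C_1 . \tag{3}$$

The constant $C_2\le2^{\mathrm{poly}(m,d,b)}$ does not depend on $k$. Choose the least $k$ with $C_22^{-k}\le2^{-b-1}$. Multiply (3) by $w_r$, sum over $r$, and use Lemma 4. The result is $F(y)+2^{-b}\succeq0$, which means that a gate computes exactly this function.

We used $T$ parallel copies of the construction. Each contains one copy of the assumed circuit and $O(m)$ applications of Lemmas 2 and 5. This gives the bounds on size and depth. □

To apply the theorem to distributions, we describe a distribution $u$ on $\{1,\dots,k\}$ by $k-1$ coins:
$$u(a)=y_a\prod_{j<a}\bar y_j,\qquad y_k=1. \tag{4}$$
A function that is affine in each of several distributions becomes multilinear in their coins. An $(s,d)$-circuit for it becomes an $(s+\mathrm{poly}(m),\mathrm{poly}(m,d))$-circuit.

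If $u$ is positive, then $y_a=u(a)/\sum_{j\ge a}u(j)$ and $\bar y_a$ are computed without subtraction. A point mass is described by constant coins. Finally, coins $t_j$ satisfy $1-\prod t_j\preceq\sum\bar t_j$, and so
$$u(a)(1-u(a))\preceq\sigma(y). \tag{5}$$

Smoothing absorbs the additive constant of Theorem 1.

**Lemma 6.** Let $F$ be affine in each of the distributions $u_1,\dots,u_r$, which have at most $m$ entries in total. Let $0<\delta<1$ and $0<\eta\le\delta^rF(\upsilon,\dots,\upsilon)$. Suppose that $F+\eta$ has a subtraction-free circuit in coins. Then, for positive $u_i$, the value $F(u_1^\delta,\dots,u_r^\delta)$ is computed without subtraction by $r$ parallel copies of this circuit and $\mathrm{poly}(m)$ further gates.

*Proof.* Expanding one argument at a time gives
$$F(u_1^\delta,\dots,u_r^\delta)=\delta^rF(\upsilon,\dots,\upsilon)+\sum_{i=1}^r(1-\delta)\delta^{i-1}F(\upsilon,\dots,\upsilon,u_i,u_{i+1}^\delta,\dots,u_r^\delta).$$
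Replace $F$ by $F+\eta$ in the sum and decrease the constant term accordingly. The weights in the sum add up to less than 1, so the constant remains nonnegative. □

## 5. MARGINALIZATION PROGRAMS

We first let all tables be inputs. For $x\in\mathbf X_M$, let $F_x(\theta)=\pi^{\downarrow M}(x)$. This polynomial is affine in each row.

**Theorem 2.** Consider any structure and any $M\subseteq N$. Suppose that the polynomials $F_x$ are computed by an $(s,d)$-circuit, and let $2^{-b}\le\varepsilon\le1/2$. Then there is a compositional program of cost $s\cdot\mathrm{poly}(m,d,b)$ and depth $\mathrm{poly}(m,d,b)$ which, for all distributions $\kappa_1,\dots,\kappa_n$, outputs exactly
$$(\kappa_1^\varepsilon\triangleright\kappa_2^\varepsilon\triangleright\dots\triangleright\kappa_n^\varepsilon)^{\downarrow M}.$$

*Proof.* We first construct the circuit required by Theorem 1. At a vertex all rows are point masses, so the network produces a single configuration. The idea is to rename the values of the variables until this configuration is zero.

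Describe the rows by coins $z$ as in (4), and put $\sigma=\sigma(z)$. Regard each $\mathbf X_i$ as a cyclic group. For $a\in\mathbf X_{R_j}$, extended by zeros, let $\tau_a\theta$ be obtained by substituting $x+a$ for $x$ in all tables. This permutes the entries, and
$$F_x(\theta)=F_{x-a}(\tau_a\theta), \tag{6}$$
where $a$ in the subscript is restricted to $M$. Starting from $\theta^0=\theta$, define for $j=1,\dots,n$
$$u_j=\theta^{j-1}_j(\cdot\mid0),\qquad \theta^j=\sum_{a\in\mathbf X_{R_j}}u_j(a)\,\tau_a\theta^{j-1}.$$
Each $\theta^j$ is a system of conditional distributions whose entries are coins.

We claim that every entry $t$ of $\theta^j$ satisfies $t\bar t\preceq(m+1)^j\sigma$. For $j=0$ this is (5). For $j>0$ we have $t=\sum_au_j(a)t_a$, where the $t_a$ are entries of $\theta^{j-1}$. Therefore
$$t\bar t=\sum_{a,a'}u_j(a)u_j(a')\,t_a\bar t_{a'}\preceq\sum_au_j(a)\,t_a\bar t_a+\sum_au_j(a)(1-u_j(a)),$$
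and the claim follows by induction. Put $e=(m+1)^n\sigma$.

Entry by entry, $|\tau_a\theta^{j-1}-\theta^j|\preceq1-u_j(a)$. Apply Lemma 2 to $F_{x-a}$, multiply by $u_j(a)$, sum over $a$ and use (6). This gives
$$F_x(\theta^{j-1})\succeq\sum_au_j(a)F_{x-a}(\theta^j)-mHe . \tag{7}$$

The $j$th table does not change after step $j$, because $R_i\cap K_j=\emptyset$ for $i>j$. Hence
$$1-\theta_j^n(0\mid0)=1-\sum_au_j(a)^2\preceq me .$$
Replace each row $\theta^n_j(\cdot\mid0)$ by the point mass at 0. The model then becomes the point mass at 0, whatever the other rows are, so $F_x$ becomes the constant 0 or 1. Lemma 2 gives $F_x(\theta^n)\succeq-mHe$ for every $x$. Using (7) for $j=n,\dots,1$, we obtain
$$F_x(\theta)+(n+1)\,mH\,(m+1)^n\sigma\succeq0 .$$
This took $s\cdot\mathrm{poly}(m)$ gates in depth $\mathrm{poly}(m,d)$, and no division.

Put $\delta=\varepsilon/(2m)$ and $\eta=\delta^m/m$. Theorem 1, with its parameter $b$ replaced by a suitable $\mathrm{poly}(m,d,b)$, gives a subtraction-free circuit in coins for $F_x+\eta$.

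Now consider the input tables. Every entry of $\kappa_j^\varepsilon$ is $\succeq\varepsilon/m$. This remains true after division by an entry of $(\kappa_j^\varepsilon)^{\downarrow S_j}$, which is a positive coin. So each row of the smoothed model has the form $u^\delta$, where $u$ is a positive distribution computed without subtraction. There are at most $m$ rows, and $F_x(\upsilon,\dots,\upsilon)=1/|\mathbf X_M|\ge1/m$. Lemmas 6 and 1 complete the proof. □

A fixed model may be far easier than its structure suggests, because of the particular numbers in its tables. We therefore treat this case separately.

*Evidence* is a list $\lambda$ of distributions $\lambda_i$ on $\mathbf X_i$, $i\in N$, regarded as likelihoods. An unobserved variable has $\lambda_i=\upsilon$. The *network polynomial* [4] and the posterior distribution are
$$f(\lambda)=\sum_x\pi(x)\prod_i\lambda_i(x_i),\qquad \pi_\lambda(x)=\frac{\pi(x)\prod_i\lambda_i(x_i)}{f(\lambda)} .$$

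**Theorem 3.** Let $\pi=\kappa_1\triangleright\dots\triangleright\kappa_n$ be a fixed model whose tables have all nonzero entries at least $2^{-b}$. Suppose that $f$ has an $(s,d)$-circuit. Then each of the following tasks is performed exactly by a compositional program of cost $s\cdot\mathrm{poly}(m,d,b)$ and depth $\mathrm{poly}(m,d,b)$.

(a) If all $\kappa_j$ are positive: compute $f(\lambda)$ and $\pi_\lambda^{\downarrow M}$ from any positive evidence $\lambda$.

(b) In general, for fixed $2^{-b}\le\varepsilon\le1/2$: compute $f(\lambda^\varepsilon)$ and $\pi_{\lambda^\varepsilon}^{\downarrow M}$ from any evidence $\lambda$.

*Proof.* Describe $\lambda$ by coins $z$ and put $\sigma=\sigma(z)$. We certify the circuit through a recursion that it must satisfy, as is done for the permanent in [11].

Let $f_j$ be the network polynomial of $\kappa_1\triangleright\dots\triangleright\kappa_j$, and let $f_0=1$. This model is a marginal of $\pi$. So $f_j$ is obtained from $f$ by making the remaining evidence uniform and multiplying by a constant at most $2^m$. Lemma 2 therefore holds for $f_j$ with $H'=2^mH$.

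For a configuration $a$ of some variables, let $\lambda^a=\prod_i\lambda_i(a_i)$. Let $\lambda[a]$ be $\lambda$ with the evidence on these variables replaced by the point masses at the $a_i$. Then
$$f_j(\lambda)=\sum_{a\in\mathbf X_{K_j}}\theta_j(a)\,\lambda^a\,f_{j-1}(\lambda[a_{S_j}]).$$
Entry by entry, $|\lambda[a_{S_j}]-\lambda|\preceq e_a$, where $e_a=\sum_{i\in S_j}(1-\lambda_i(a_i))$. Applying (5) to each variable gives $\lambda^ae_a\preceq\sigma$. Hence
$$f_j\succeq g_jf_{j-1}-mH'\sigma,\qquad g_j=\sum_a\theta_j(a)\lambda^a .$$

Put $\beta=2^{-b}$ in case (a) and $\beta=0$ in case (b). Since $\sum_a\lambda^a=1$, we have $\beta\preceq g_j\preceq1$. Induction on $j$ yields
$$f-\beta^n+nmH'\sigma\succeq0 .$$
By Theorem 1, $f-\beta^n+\eta$ has a subtraction-free circuit in coins of the required size and depth, for any prescribed $\eta=2^{-\mathrm{poly}(m,d,b)}$.

In case (a) take $\eta\le\beta^n$ and add the constant $\beta^n-\eta$. This computes $f$ itself. The posterior marginal is proportional to the numbers $\lambda^xf(\lambda[x])$, $x\in\mathbf X_M$, and Lemma 1 applies.

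In case (b) put $\delta=\varepsilon/2$. Then $\lambda_i^\varepsilon=u_i^\delta$, with positive $u_i$ computed without subtraction. Consider $f$ and the functions $f(\lambda[x])$ of the evidence outside $M$. Each of them either vanishes identically or is at least $2^{-bn-m}$ at uniform evidence. Apply Lemma 6 with $\eta\le\delta^m2^{-bn-m}$ to the nonzero ones, and then Lemma 1. □

The converse follows by Strassen's elimination of division [18]. Subtraction-freeness keeps the constants bounded.

**Theorem 4.** Suppose that a program of cost $s$ and depth $d$ performs the task of Theorem 2, or a task of Theorem 3. Then the polynomials $F_x$, respectively $f$, have an $(s\cdot\mathrm{poly}(m),\ \mathrm{poly}(m,d,\log s))$-circuit.

*Proof.* Let $F$ be the polynomial in question and $u$ its list of arguments. In the case of Theorem 2, give the program the tables $\kappa_j=\theta_j/|\mathbf X_{S_j}|$. Smoothing these tables then smooths each row with the same $\varepsilon$.

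Take the circuit of Lemma 1(b) and replace $u$ by $\upsilon+t(u-\upsilon)$. The output becomes $F(\upsilon+(1-\varepsilon)t(u-\upsilon))$, where $\varepsilon=0$ in case 3(a). This is a polynomial in $t$ of degree at most $m$.

Every gate is a power series in $t$ whose constant term is positive and independent of $u$. Divide by this term and write the result as $1+\sum_{k\ge1}g_kt^k$. At an input, $g_1$ is an integer multiple (at most $m$) of an entry of $u$, minus 1. If the arguments of a gate have coefficients $p_k$ and $q_k$, then a sum, a product and a quotient have, respectively,
$$g_k=\alpha p_k+(1-\alpha)q_k,\qquad g_k=p_k+q_k+\sum_{0<i<k}p_iq_{k-i},\qquad g_k=p_k-q_k-\sum_{0<i<k}g_iq_{k-i},$$
with a constant $\alpha\in[0,1]$.

Computing these for $k\le m$ takes $O(m^2)$ operations per gate. By induction, $g_k$ has formal degree at most $(j+1)k$ at a gate of depth $j$. Finally, evaluate the output series at $t=1/(1-\varepsilon)$, which is a sum of two admissible constants, and multiply by $F(\upsilon)\le1$. □

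**Remark.** If the data in Theorems 2 and 3 are rational numbers of at most $b$ bits, then all constants in the constructions are rational numbers of $\mathrm{poly}(m,d,b)$ bits.

In Theorem 3 the given circuit accepts evidence on every variable. One might hope that a circuit for the network polynomial $f_O$ of a marginal $\pi^{\downarrow O}$ would be enough to compute $f_O$ by a program. This is unlikely.

**Theorem 5.** Consider positive models with rational tables, together with a set $O\subseteq N$ and an $(s,d)$-circuit for $f_O$ with rational constants, all numbers having at most $b$ bits. Let $m$ be the total size of the tables. Suppose that $f_O$ is always computed on positive evidence by a program with rational tables whose cost and bit length are at most $\mathrm{poly}(m,s,d,b)$. Then $\mathrm{coNP}\subseteq\mathrm{MA}$, and the polynomial hierarchy collapses.

*Proof.* Take a 3-CNF formula with $r$ clauses, and let $v(x)$ be the number of clauses violated by $x\in\{0,1\}^k$. Let $X_1,\dots,X_k$ be independent fair bits.

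Define counters $Z_1,\dots,Z_r$ modulo $r+1$, starting from $Z_0=0$. With probability $1-1/(4r^2)$, the counter $Z_j$ is $Z_{j-1}$ plus the indicator that clause $j$ is violated. Otherwise it is drawn uniformly. Finally, let a bit $W$ equal 1 with probability $|2Z_r-1|/(2r)$. These rules define a model of polynomial size with positive tables. Let $O$ consist of the $X_i$ and $W$.

Put $\rho=(1-1/(4r^2))^r\ge1-1/(4r)$. Once the counter has been drawn uniformly it stays uniform, so
$$\pi(W=1\mid x)=\rho\,\frac{|2v(x)-1|}{2r}+(1-\rho)\gamma$$
for a rational constant $0<\gamma<1$. Let $q(x)$ be the same expression without the absolute value, and put
$$g(\lambda)=2^{-k}\sum_x\lambda^x\bigl(q(x)\lambda_W(1)+(1-q(x))\lambda_W(0)\bigr).$$
Since $v$ is a sum of $r$ indicators of subcubes, $g$ is a linear combination of $O(r)$ products of linear forms. So $g$ has an explicit circuit of polynomial size, depth and formal degree.

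If the formula is unsatisfiable, then $g=f_O$. By the assumption and Lemma 1(b), $g$ then has a subtraction-free circuit of polynomial bit length. If instead $v(x)=0$ for some $x$, then $q(x)\le-3/(8r)+1/(4r)<0$. In that case $g$ is negative at some positive evidence and has no subtraction-free circuit at all.

A subtraction-free circuit for $g$ with positive constants is therefore a proof of unsatisfiability. To check it, compute its numerator $P$ and denominator $Q$ by division-free circuits, substitute $\lambda_i(0)=1-\lambda_i(1)$, and test whether $P-gQ$ is identically zero. This takes randomized polynomial time [9]. Hence $\mathrm{coNP}\subseteq\mathrm{MA}\subseteq\mathrm{AM}$, which collapses the polynomial hierarchy [3]. □

## 6. EXAMPLES

**A positive three-dimensional model.** Let $k$ be a multiple of 3, and let $X_1,\dots,X_k$ be independent fair bits. For $i<j$, let the four-valued variable $Y_{ij}$ report the pair $(X_i,X_j)$, except that with probability $2^{-k}/k^2$ it is drawn uniformly. This model is composed of positive tables of dimension at most 3, with $m=O(k^2)$ and $b=O(k)$.

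Following Williams [20], split the bits into three equal groups. Then $f$ is the trace of a product of three matrices of order $2^{k/3}$, whose entries are products of $O(k^2)$ linear forms. Strassen's algorithm [17] gives a $(7^{k/3}\mathrm{poly}(k),\mathrm{poly}(k))$-circuit. By Theorem 3(a), a compositional program computes $f$ and any posterior marginal of bounded dimension exactly, at cost
$$O(1.92^k).$$

For comparison, consider a circuit with $+$, $\times$ and nonnegative constants that computes $f$ as a polynomial in the entries of $\lambda$. The circuits obtained from variable elimination and junction trees are of this kind [4]. We show, by the parse tree method of [10], that it has at least $2^k/(k+3)$ gates.

Set the entries of the evidence on the $X_i$ to 1, and delete zero and unused gates. Nothing cancels, so each gate has a *scope*: a set of pairs such that every monomial of the gate contains exactly one entry of $\lambda_{ij}$ for each pair in the set, and no other entry.

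Walk down from the output. At a product enter both arguments. At a sum enter one argument, with probability proportional to its value when all inputs are 1. The leaves reached form a sample of $Y=(Y_{ij})$. A product gate with nonempty scope divides the pairs into three parts: the scopes of its two arguments and the rest. Given that this gate is visited, the three parts of $Y$ are independent.

Call the gate *central* if every index $i$ occurs in at least two parts. Every walk visits a central gate. Indeed, for each $i$ take the subtree of the walk spanned by the leaves whose pairs contain $i$. These subtrees intersect pairwise, so they have a common node, and such a node is a central gate.

The reports in $Y$ are inconsistent with probability at most $2^{-k}$, and each consistent pattern has probability at most $2\cdot2^{-k}$. Let a central gate be visited with probability $p$, and let $\gamma$ be the conditional probability of inconsistency. Then $p\gamma\le2^{-k}$.

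Given the visit, each $X_i$ has two independent reports that agree with probability at least $1-\gamma$. So one of these reports takes a fixed value with at least that probability. Hence $Y$ equals one fixed consistent pattern with conditional probability at least $1-(k+1)\gamma$. It follows that $p-(k+1)p\gamma\le2\cdot2^{-k}$, that is, $p\le(k+3)2^{-k}$. This proves the bound.

**A planar parity model.** Place a bit on each edge of a $k\times k$ grid of squares. For each square take the uniform distribution on the even patterns of its four edges, and compose these tables row by row. Each square shares at most two edges with earlier ones. So the composition is defined, and it is uniform on the configurations that are even on every square.

Up to normalization, $f$ enumerates the even subgraphs of the dual graph. It is therefore a Pfaffian of order $O(k^2)$ [5, 12]. Pfaffians have division-free circuits of polynomial size and formal degree with constants $\pm1$ [14].

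By Theorem 3(b), posterior marginals of bounded dimension under noisy observations of the edges are computed exactly at cost $\mathrm{poly}(k,\log(1/\varepsilon))$, where $\varepsilon$ is the noise level. The graph of this model has treewidth $\Omega(k)$, so variable elimination creates tables with $2^{\Omega(k)}$ entries.

## 7. CONCLUSION

For smoothed models of any structure, and for fixed positive models with evidence on all variables, compositional programs and arithmetic circuits with bounded constants simulate each other. When depth, formal degree and $b$ are polynomial in $m$, their optimal sizes differ by at most a polynomial factor. The cost of elimination is thus a limit of particular procedures, and the operator of composition can go below it.

We have not shown that smoothing can be removed from Theorem 2, or from Theorem 3 for models with zeros. That would also give fast algorithms for optimization with arbitrary real weights, because subtraction-free circuits remain valid in the tropical setting [6]. Nor do the results cover circuits with unrestricted constants. The polynomial factors in our constructions are large, and it remains to find programs of practical size for particular models.
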